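# A short proof of consistency for optimal transport in data recoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two databases that record one outcome on different scales can be merged only after that outcome has been recoded. Garès and Omer [5] do this by solving an optimal transportation problem with estimated costs and marginals. They prove that its optimal value and optimal solutions are strongly consistent when the variables take finitely many values, the databases are independent i.i.d. samples, and each outcome has the same conditional distribution given the covariates in both. Their proof invokes the continuity of the value of a linear program and Hoffman's error bound. We prove the same theorem, under the same assumptions, from the strong law of large numbers and the compactness of the simplex. The key observation is that the terms of a convergent sequence of plans eventually contain half of the limit, and this half can be exchanged for any other with the same marginals. The argument also covers the relaxed and regularized model, for a fixed penalty and a vanishing relaxation.

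**Keywords.** Data recoding; Optimal transportation; Strong consistency; Stability of linear programs.

## 1 Introduction

Surveys often measure the same quantity, such as health status or social class, with different lists of categories. One database then contains covariates $X$ and an outcome $Y$, another contains $X$ and an outcome $Z$, and no subject has both outcomes. The recoding problem is to estimate the distribution of $Z$ given $X$ and $Y$ in the first database.

Optimal transportation (OT) was applied to this problem by Garès et al. [4], who transport the distribution of $Y$ to that of $Z$. Garès and Omer [5] transport the distribution of $(X,Y)$ to that of $(X,Z)$ instead. Their model is a linear program whose cost and right-hand side are both estimated. Its theoretical justification is their Theorem 1: almost surely, the estimated optimal value converges to the true one, and the estimated optimal solutions approach the set of true ones uniformly. The two conclusions are drawn from two external results, on the continuity of the value of a linear program [11] and on approximate solutions of linear inequalities [7].

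Our contribution is a proof that needs neither result, and that obtains both conclusions from one comparison. Suppose that estimated optimal plans $\gamma_n$ converge to $\bar\gamma$, and let $\gamma^*$ be a true optimal plan. For large $n$, the vector
$$\gamma_n-\tfrac12\bar\gamma+\tfrac12\gamma^*$$
is nonnegative and has exactly the marginals of $\gamma_n$. It cannot be cheaper than $\gamma_n$, so in the limit $\gamma^*$ cannot be cheaper than $\bar\gamma$.

Section 2 fixes the setting, and Section 3 reviews the available arguments and the origin of ours. The theorem is proved in Section 4. Section 5 applies the same comparison to the relaxed and regularized model, and Section 6 concludes.

## 2 Setting and notations

### 2.1 Assumptions of the data recoding problem

We work in the framework of [5]. Let $(X^A,Y^A,Z^A)$ and $(X^B,Y^B,Z^B)$ be independent random vectors with values in a finite set $\mathcal X\times\mathcal Y\times\mathcal Z$. Database $A$ contains the first $n$ terms, $(X_i,Y_i)_{i\in A}$, of a sequence of i.i.d. copies of $(X^A,Y^A)$. Database $B$ likewise contains $n$ i.i.d. copies $(X_j,Z_j)_{j\in B}$ of $(X^B,Z^B)$. Every $x\in\mathcal X$ has positive probability in both populations, and each outcome has the same conditional distribution given the covariates in both. We use this last assumption only for $Z$:
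$$\mathbb P(Z^A=z\mid X^A=x)=\mathbb P(Z^B=z\mid X^B=x),\quad\forall x\in\mathcal X,\ \forall z\in\mathcal Z.\tag{1}$$

The cost used in [5] is an expectation conditional on $\{Y^A=y,\,Z^B=z\}$, which presupposes that $\mathbb P(Y^A=y)>0$ and $\mathbb P(Z^B=z)>0$ for all $y$ and $z$. This is no restriction. A category of probability zero is almost surely never observed and receives no mass in the models below, so it can be deleted.

### 2.2 Distributions and their estimators

We write
$$p_{x,y}=\mathbb P(X^A=x,Y^A=y),\qquad q_{x,z}=\mathbb P(X^B=x,Z^B=z),\qquad r_{x,z}=\mathbb P(X^A=x,Z^A=z).$$
A dot stands for summation over an index, as in $p_{x\cdot}=\sum_y p_{x,y}$. By Section 2.1, the numbers $p_{x\cdot}$, $p_{\cdot y}$, $q_{x\cdot}$ and $q_{\cdot z}$ are positive. Individual entries of $p$, $q$ and $r$ may vanish.

Let $\hat p$ and $\hat q$ be the empirical distributions of the two databases, where we omit the index $n$. Assumption (1) expresses $r$ in terms of $p$ and $q$, and the estimator $\hat r$ is defined by substitution:
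$$r_{x,z}=\frac{p_{x\cdot}\,q_{x,z}}{q_{x\cdot}},\qquad \hat r_{x,z}=\frac{\hat p_{x\cdot}\,\hat q_{x,z}}{\hat q_{x\cdot}}.\tag{2}$$
The second formula makes sense once every $x$ has appeared in database $B$. Almost surely this is the case for all large $n$, so conventions for smaller $n$ play no role.

## 3 State of the art on the stability of optimal plans

A limit of feasible plans is clearly feasible for the limit problem. The difficulty is to show that a limit of optimal plans is optimal, because a competitor in the limit problem need not be feasible for the approximating ones. There are three usual ways around this.

The first is the perturbation theory of linear programs, for which we refer to Böhm [3] and Wets [11]. Garès and Omer [5] quote the convergence of the values from [11], and then apply Hoffman's bound [7] to the linear system that describes the optimal set. For a fixed cost, Klatt, Munk and Zemel [8] obtain consistency, rates and limit laws through duality and an analysis of optimal bases.

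The second is to repair the competitor, by constructing a nearby plan with the perturbed marginals, and then to apply Berge's maximum theorem. Bergin [2] showed that such a repair is possible. Ghossoub and Saunders [6] gave a shorter proof, based on two applications of the gluing lemma, and Le [9] uses the maximum theorem for costs that also vary. On finite spaces one may use the rounding procedure of Altschuler, Weed and Rigollet [1], which rescales rows and columns and adds a rank-one correction. In each case the repair has to be constructed and its error estimated.

The third is to pass to the limit in a certificate of optimality, such as cyclical monotonicity [10, Theorem 5.20]. This requires the theorem that the certificate implies optimality.

The proof below needs no perturbation theorem, repair or certificate. Its one device is classical: replacing part of a plan by another part with the same marginals. This is how one shows that optimality is inherited by restriction [10, Theorem 4.6], which is the closest antecedent known to us. Our observation is that, on a finite space, half of the limit plan is itself a part of the approximating plans, so that this device alone gives consistency. So elementary a remark may have been made in other contexts, and we claim no priority for it as a fact about linear programs. None of the results cited in this section is used below.

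## 4 Optimal transportation of covariates and outcomes

### 4.1 The true and the estimated models

Let $d$ be a distance on $\mathcal X$. The cost and its estimator in [5] are
$$c_{y,z}=\mathbb E\big[d(X^A,X^B)\mid Y^A=y,\,Z^B=z\big],\qquad
\hat c_{n,y,z}=\frac{\sum_{i\in A}\sum_{j\in B}\mathbb 1_{\{Y_i=y,\,Z_j=z\}}\,d(X_i,X_j)}{\sum_{i\in A}\sum_{j\in B}\mathbb 1_{\{Y_i=y,\,Z_j=z\}}},$$
with $\hat c_{n,y,z}=0$ if the denominator vanishes. We regard both as vectors indexed by $(x,y,z)$ that do not depend on $x$.

Let $M$ be the linear map that sends $\gamma\in\mathbb R^{\mathcal X\times\mathcal Y\times\mathcal Z}$ to its two marginals $\big(\sum_z\gamma_{x,y,z}\big)_{x,y}$ and $\big(\sum_y\gamma_{x,y,z}\big)_{x,z}$. With $b=(p,r)$ and $\hat b_n=(\hat p,\hat r)$, the true and the estimated models are
$$\mathcal P:\ v^*=\min\{\langle c,\gamma\rangle: M\gamma=b,\ \gamma\ge0\},\qquad
\hat{\mathcal P}_n:\ \hat v_n=\min\{\langle\hat c_n,\gamma\rangle: M\gamma=\hat b_n,\ \gamma\ge0\}.$$
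Their sets of optimal solutions are denoted by $S^*$ and $\hat S_n$.

Both feasible sets are closed subsets of the compact simplex $\Delta$ of probability vectors on $\mathcal X\times\mathcal Y\times\mathcal Z$. Each model therefore has a nonempty compact set of optimal solutions as soon as it is feasible. The distribution of $(X^A,Y^A,Z^A)$ is feasible for $\mathcal P$. The next proposition collects the routine facts about $\hat{\mathcal P}_n$; the computation of the cost is that of [5].

**Proposition 1.** *Under the assumptions of Section 2.1, almost surely, $\hat{\mathcal P}_n$ is defined and feasible for all large $n$, $\hat b_n\to b$ and $\hat c_n\to c$.*

*Proof.* By the strong law of large numbers, $(\hat p,\hat q)\to(p,q)$ almost surely. By independence of the two populations,
$$c_{y,z}=\sum_{x,x'\in\mathcal X}d(x,x')\,\frac{p_{x,y}\,q_{x',z}}{p_{\cdot y}\,q_{\cdot z}}.\tag{3}$$
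Exactly $n^2\hat p_{x,y}\hat q_{x',z}$ pairs $(i,j)$ satisfy $(X_i,Y_i,X_j,Z_j)=(x,y,x',z)$. Hence $\hat c_{n,y,z}$ is given by (3) with $(\hat p,\hat q)$ in place of $(p,q)$, whenever its denominator is nonzero. The empirical denominators in (2) and (3) have positive limits, so they are eventually positive, and $(\hat b_n,\hat c_n)\to(b,c)$. Finally, the nonnegative numbers $\hat p_{x,y}\,\hat q_{x,z}/\hat q_{x\cdot}$ sum to $\hat p_{x,y}$ over $z$ and to $\hat r_{x,z}$ over $y$, so they form a feasible plan. □

### 4.2 Consistency of the estimated model

For an arbitrary norm $\|\cdot\|$, the deviation of a set $S$ from a set $S'$ is
$$\mathbb D(S,S')=\sup_{\gamma\in S}\,\inf_{\gamma'\in S'}\|\gamma-\gamma'\|.$$

**Theorem 1** (Garès and Omer [5, Theorem 1])**.** *Under the assumptions of Section 2.1,*
$$\hat v_n\xrightarrow[n\to+\infty]{a.s.}v^*\qquad\text{and}\qquad\mathbb D(\hat S_n,S^*)\xrightarrow[n\to+\infty]{a.s.}0.$$

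*Proof.* Fix a realization for which the conclusions of Proposition 1 hold, and fix $\gamma^*\in S^*$. For large $n$, let $\gamma_n$ be a point of $\hat S_n$ farthest from $S^*$. It suffices to show that every subsequence has a further subsequence along which both limits hold. Since $\Delta$ is compact, we may thus assume that $\gamma_n$ converges to some $\bar\gamma\in\Delta$. Then $M\bar\gamma=\lim\hat b_n=b$, so $\bar\gamma$ is feasible for $\mathcal P$.

For large $n$ we have $\gamma_n\ge\frac12\bar\gamma$ in each of the finitely many coordinates: this is trivial where $\bar\gamma$ vanishes, and follows from $\gamma_n\to\bar\gamma$ elsewhere. Hence
$$\gamma_n'=\gamma_n-\tfrac12\bar\gamma+\tfrac12\gamma^*\tag{4}$$
is nonnegative. Moreover $M\gamma_n'=M\gamma_n$, because $M\bar\gamma=M\gamma^*$. So $\gamma_n'$ is feasible for $\hat{\mathcal P}_n$, and the optimality of $\gamma_n$ gives
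$$\langle\hat c_n,\bar\gamma\rangle\le\langle\hat c_n,\gamma^*\rangle.$$
In the limit $\langle c,\bar\gamma\rangle\le v^*$, so $\bar\gamma\in S^*$. Therefore
$$\hat v_n=\langle\hat c_n,\gamma_n\rangle\to\langle c,\bar\gamma\rangle=v^*\qquad\text{and}\qquad\mathbb D(\hat S_n,S^*)\le\|\gamma_n-\bar\gamma\|\to0.\qquad\square$$

## 5 Extending the proof to relaxation and regularization

Garès and Omer also relax the constraints on the marginals and penalize the variations of the plan with respect to $x$. They indicate in [5, Remark 3], without a detailed proof, that consistency carries over. The exchange (4) proves this too.

Fix a graph on $\mathcal X$ with edge set $E$ and weights $w_{x,x'}\ge0$, and a parameter $\lambda\ge0$. Let
$$f(\gamma)=\langle c,\gamma\rangle+\lambda\sum_{\{x,x'\}\in E}w_{x,x'}\sum_{y,z}\left|\frac{\gamma_{x,y,z}}{p_{x\cdot}}-\frac{\gamma_{x',y,z}}{p_{x'\cdot}}\right|,$$
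and define $\hat f_n$ in the same way from $\hat c_n$ and $\hat p$. Let $F_n$ be the set of $\gamma\in\Delta$ whose two marginals are within $\ell^1$ distance $\alpha_n\ge0$ of $\hat p$ and $\hat r$, respectively. The choice made in [5] is $\alpha_n=\alpha/\sqrt n$.

Once its auxiliary variables are eliminated, the regularized model $\hat{\mathcal P}^R_n$ of [5] minimizes $\hat f_n$ over $F_n$. Its true counterpart $\mathcal P^R$ minimizes $f$ over the feasible set of $\mathcal P$.

**Proposition 2.** *Under the assumptions of Section 2.1, if $E$, $w$ and $\lambda$ are fixed and $\alpha_n\to0$, then both conclusions of Theorem 1 hold for the optimal values and the sets of optimal plans of $\hat{\mathcal P}^R_n$ and $\mathcal P^R$.*

*Proof.* Fix a realization as before. Since $p_{x\cdot}>0$, the functions $\hat f_n$ are eventually defined and continuous, and they converge uniformly on $\Delta$ to the continuous convex function $f$. The set $F_n$ is compact and contains the feasible set of $\hat{\mathcal P}_n$. We can thus choose $\gamma^*$, $\gamma_n$ and a subsequential limit $\bar\gamma$ as in the proof of Theorem 1, now for the regularized models. From $\|M\gamma_n-\hat b_n\|_1\le2\alpha_n$ we get $M\bar\gamma=b$.

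For large $n$, the vector (4) is again nonnegative and has the marginals of $\gamma_n$. It belongs to $F_n$, so $\hat f_n(\gamma_n)\le\hat f_n(\gamma_n')$. Passing to the limit and using convexity,
$$f(\bar\gamma)\le f\big(\tfrac12\bar\gamma+\tfrac12\gamma^*\big)\le\tfrac12f(\bar\gamma)+\tfrac12f(\gamma^*).$$
Hence $\bar\gamma$ is optimal for $\mathcal P^R$. Along the subsequence, the optimal values $\hat f_n(\gamma_n)$ tend to $f(\bar\gamma)$, and the deviation is at most $\|\gamma_n-\bar\gamma\|\to0$. As before, this suffices. □

## 6 Conclusions and perspectives

The consistency theorem of [5] follows from the law of large numbers, compactness and a single exchange of mass. The optimal plan need not be unique or nondegenerate, and its marginals may have empty cells. Because the exchange preserves marginals exactly, it also applies when the constraints are relaxed and a convex penalty is added.

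Like the statement of Theorem 1, our proof is qualitative. Error bounds such as Hoffman's remain the natural tool when a rate of convergence is wanted. The finiteness of the state space is also essential to the argument, since it gives the inequality $\gamma_n\ge\frac12\bar\gamma$. For continuous covariates, one would turn to the methods of [6] or [10].
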